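# Sharp converses to the eigenvalue bounds for partitioning the nodes of a graph

Claude

*Autonomous unpublished manuscript*

Consider a graph on $n$ nodes with nonnegative edge weights, and block sizes $m_1\ge\dots\ge m_k$. With the best diagonal perturbation, the Donath–Hoffman eigenvalue bound certifies that every partition with these sizes cuts at least a certain fraction $\eta$ of the edge weight. We prove two converse statements. Some partition whose sizes are majorized by $m$ cuts a fraction $O(\eta^{1/3}+\sqrt{\eta\log k})$. Some partition into $k$ possibly empty blocks with $|S_j|\le 2m_j$ cuts a fraction $O(\sqrt{\eta\log k})$, and for equal $m_j$ all $k$ blocks can be given sizes between $n/(2k)$ and $2n/(k+1)$. In the worst case both estimates are best possible up to absolute constants, even for the projected bound of Rendl and Wolkowicz.

## 1. Introduction

We are given a loopless graph on $N=\{1,\dots,n\}$ with weighted adjacency matrix $A=(a_{ij})\ge0$ and total weight $W=\sum_{i<j}a_{ij}>0$. We are also given positive integers $m_1\ge\dots\ge m_k$ with sum $n$, where $k\ge2$. For a partition $\pi$ of $N$, let $\operatorname{cut}(\pi)$ be the *fraction* of $W$ carried by edges between different blocks. The graph partitioning problem is

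$$\textbf{(P)}\qquad \min\{\operatorname{cut}(S_1,\dots,S_k):\ |S_j|=m_j,\ j=1,\dots,k\}.$$

Write $u$ for a vector of ones and $M=\operatorname{diag}(m)$. The $n\times k$ incidence matrix $X$ of a feasible partition belongs to both

$$\mathcal O=\{X: X^{\rm T}X=M\}\quad\text{and}\quad \mathcal E=\{X: Xu=u,\ X^{\rm T}u=m\}.$$

Put $A(d)=A+\operatorname{diag}(d)$. Whenever $u^{\rm T}d=0$, the uncut weight is $\frac12\operatorname{tr}X^{\rm T}A(d)X$. Relaxing to $\mathcal O$ and choosing the best $d$ gives the bound of Donath and Hoffman [6],

$$\eta=1-\frac1{2W}\inf_{u^{\rm T}d=0}\ \sum_{j=1}^k m_j\lambda_j(A(d)),\tag{1}$$

where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues. Rendl and Wolkowicz [22] retain the constraints $\mathcal E$ as well. The strongest form of their relaxation is

$$\hat\eta=1-\frac1{2W}\inf_{u^{\rm T}d=0}\ \max_{X\in\mathcal O\cap\mathcal E}\operatorname{tr}X^{\rm T}A(d)X.\tag{2}$$

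Thus $\eta\le\hat\eta$, and $\hat\eta$ is at most the optimal value of (P).

The experiments in [22] show these bounds to be accurate for equal sizes, while unequal sizes are found to be harder. We ask what can be guaranteed: does a small bound force a good partition to exist? For (P) itself the answer is no. Three disjoint cliques of equal size have $\hat\eta=0$ for $m=(n/2,n/2)$, although every bisection cuts a clique. One must therefore determine how far the sizes have to be relaxed, and how large the cut then has to be.

We answer both questions. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

**(A)** Let $\operatorname{opt}_\prec$ be the smallest cut of a partition, with any number of blocks, whose vector of sizes is majorized by $m$. Then

$$\eta\ \le\ \operatorname{opt}_\prec\ \le\ C\big(\eta^{1/3}+\sqrt{\eta\log k}\big).$$

If the majorization inequalities may be violated by a factor $1+\varepsilon$, the upper bound becomes $C\sqrt{\eta(\log k+1/\varepsilon)}$.

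**(B)** There is a partition into $k$ possibly empty blocks with $|S_j|\le 2m_j$ and cut at most $C\sqrt{\eta\log k}$. For equal sizes, the same estimate holds with

$$\frac n{2k}<|S_j|\le\frac{2n}{k+1},\qquad j=1,\dots,k.$$

**(C)** Already for equal sizes, and with $\hat\eta$ in place of $\eta$, none of the terms in these upper bounds can be dropped or reduced in order. The size limit $2n/(k+1)$ cannot be lowered, and the limit $n/(2k)$ cannot be raised beyond $n/(2k-1)$.

The rest of this section reviews earlier work and introduces a running example. Section 2 turns the bound (1) into a system of unit vectors. Sections 3 and 4 prove (A) and (B). Section 5 gives consequences for normalized cuts and for special classes of graphs. Section 6 proves (C).

### 1.1. OVERVIEW OF RELATED WORK

Converses to eigenvalue bounds for graphs begin with the discrete Cheeger inequality [1]. For cuts into two roughly balanced parts, rounding with a square root loss is known, see [20]. Semidefinite forms of (1) and (2) for equal sizes are studied in [10].

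The higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan [15] and of Louis, Raghavendra, Tetali and Vempala [17] turn $k$ small Laplacian eigenvalues into $\Omega(k)$ sets of small conductance, with a loss of $\sqrt{\log k}$. Li [16] recently obtained exactly $k$ sets with the same loss. These theorems do not prescribe the sizes of the sets.

For equal sizes and fixed $\varepsilon$, the rounding methods of [5,15] can be used to obtain pieces of size at most $(1+\varepsilon)n/k$ with cut $O(\sqrt{\eta\log k})$. We claim no novelty for that case. The new points are arbitrary size vectors, exact majorization with its cube root, the additive dependence on $\log k$ and $1/\varepsilon$, and two-sided control of exactly $k$ blocks.

Approximation algorithms for (P) use other relaxations or tree decompositions, and their ratios grow with $n$. For equal sizes, ratio $O(\sqrt{\log n\log k})$ is known with sizes exceeded by a factor 2 [13], and ratio $O(\log n)$ with a factor $1+\varepsilon$ [7]. Unequal sizes are treated in [14] with a constant factor and in [18] with the factor $5+\varepsilon$. Our estimates are independent of $n$ and concern the eigenvalue bounds themselves.

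EXAMPLE 1

Fix $k\ge2$, a rational $\varepsilon\in(0,\frac13]$ and an integer $L\ge1/\varepsilon$. Choose $n$ so that $n/k$ and $(1+2\varepsilon)n/(kL)$ are integers, and let $m_j=n/k$. Arrange $(1+2\varepsilon)n/k$ nodes in $L$ equal layers around a circle, and join consecutive layers completely by edges of weight 1. The other nodes are isolated. The resulting *ring* is slightly too large for one block. It will account for the cube root in (A).

## 2. Preliminaries

For a nonnegative vector $x$, padded with zeros as necessary, $\sigma_r(x)$ is the sum of its $r$ largest entries. We write $x\prec m$ if $x$ and $m$ have equal sums and $\sigma_r(x)\le\sigma_r(m)$ for all $r$. For equal sums this is equivalent [19] to

$$\sum_j(x_j-t)_+\le\sum_j(m_j-t)_+\qquad\text{for all }t\ge0.\tag{3}$$

Let $\mathcal Y$ and $\hat{\mathcal Y}$ be the convex hulls of the matrices $XX^{\rm T}$ with $X\in\mathcal O$ and $X\in\mathcal O\cap\mathcal E$, respectively. The following duality is standard.

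LEMMA 2.1

We have

$$\eta W=\min\Big\{\sum_{i<j}a_{ij}(1-y_{ij}):\ Y\in\mathcal Y,\ \operatorname{diag}(Y)=u\Big\},\tag{4}$$

and the same formula with $\hat{\mathcal Y}$ gives $\hat\eta W$. The set $\mathcal Y$ consists of the positive semidefinite matrices with $\lambda(Y)\prec m$. In particular, $0\le\eta\le\operatorname{opt}_\prec\le1$.

*Proof*

The sum in (1) is the maximum of $\operatorname{tr}A(d)Y$ over $\mathcal Y$, see [22, theorem 2.2]. Both convex hulls are compact, so the infimum and the maximum may be exchanged. Since $\operatorname{tr}Y=n$, the infimum over $d$ is finite only when $\operatorname{diag}(Y)=u$. This proves both formulas.

For $X\in\mathcal O$, the matrix $XX^{\rm T}$ ranges over all symmetric matrices with spectrum $(m,0,\dots,0)$. The functions $\sigma_r(\lambda(Y))$ are convex, and a vector majorized by $m$ is a convex combination of permutations of $m$ [19]. This identifies $\mathcal Y$.

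Finally, let $y_{ij}=1$ if $i$ and $j$ share a block of a partition $\pi$, and $y_{ij}=0$ otherwise. The nonzero eigenvalues of $Y$ are the block sizes, and its objective value is $W\operatorname{cut}(\pi)$. □

EXAMPLE 1 (continued)

For equal sizes, the parametrization in [22, lemma 3.1] shows that $\hat{\mathcal Y}$ is the convex hull of the matrices $\frac1kuu^{\rm T}+\frac nk\Pi$, where $\Pi$ is an orthogonal projection of rank $k-1$ with $\Pi u=0$. Hence

$$\hat{\mathcal Y}=\{Y:\ 0\preceq Y\preceq\tfrac nkI,\ Yu=\tfrac nku,\ \operatorname{tr}Y=n\}.$$

Put $\alpha=(1-2\varepsilon)/(1+2\varepsilon)$ and $\beta^2=1-\alpha^2\le8\varepsilon$. Give each node of layer $l$ the vector $w_i=(\alpha,\beta\cos\frac{2\pi l}L,\beta\sin\frac{2\pi l}L)$, and give $(1-2\varepsilon)n/k$ isolated nodes the vector $(-1,0,0)$. These $2n/k$ unit vectors sum to zero.

On these nodes let $y_{ij}=(1+w_i^{\rm T}w_j)/2$, and complete $Y$ by $k-2$ diagonal blocks of ones of order $n/k$. Then $Y\in\hat{\mathcal Y}$ and $\operatorname{diag}(Y)=u$. Therefore

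$$\hat\eta\le\tfrac12\beta^2\big(1-\cos\tfrac{2\pi}L\big)\le 79\,\varepsilon/L^2.\tag{5}$$

We now pass to a geometric setting. A *configuration* assigns a unit vector $v_i$ and a mass $\mu_i>0$ to each node. Distances, diameters and closed balls $B(z,R)\subseteq N$ refer to $\|v_i-v_j\|$. The total mass is $\omega=\mu(N)$. For $S\subseteq N$, let $\sigma_r(S)$ be the sum of the $r$ largest eigenvalues of $\sum_{i\in S}\mu_iv_iv_i^{\rm T}$. By Ky Fan's theorem,

$$\sigma_r(S)=\max_{\dim U\le r}\ \sum_{i\in S}\mu_i\big(1-\operatorname{dist}(v_i,U)^2\big),\tag{6}$$

where $U$ ranges over linear subspaces. The configuration *fits* a positive real vector $m_1\ge\dots\ge m_k$ with sum $\omega$ if $\sigma_r(N)\le\sigma_r(m)$ for all $r$.

A random partition is *$\Lambda$-Lipschitz* if it separates each pair $i,j$ with probability at most $\Lambda\|v_i-v_j\|$. Lipschitz constants add when partitions are superimposed or their pieces are partitioned further. Conditioning on an event of probability at least $\frac12$ at most doubles the constant.

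The Gram vectors of an optimal $Y$ in (4), with unit masses, form a configuration that fits $m$. For this configuration $\sum_{i<j}a_{ij}\|v_i-v_j\|^2=2\eta W$. By the Cauchy–Schwarz inequality, every $\Lambda$-Lipschitz partition $\pi$ of it satisfies

$$\mathbb E\operatorname{cut}(\pi)\le\Lambda\sqrt{2\eta}.\tag{7}$$

LEMMA 2.2

Suppose a configuration fits $m$, the sets $P_1,\dots,P_p$ are disjoint, and $r_1+\dots+r_p\le r$. Then $\sum_l\sigma_{r_l}(P_l)\le\sigma_r(m)$.

*Proof*

Choose a maximizing subspace in (6) for each $P_l$, and use the sum of these subspaces in (6) for $N$. □

The next lemma is a form of a known tool, compare [5,15]. Its proof uses correlated sampling [12] of shifted Gaussians, as in [2].

LEMMA 2.3

Let $R>0$ and $\kappa\ge2$. Every configuration has a $(45\sqrt{\log\kappa}/R)$-Lipschitz partition in which each piece has diameter at most $R$ or mass at most $\omega/\kappa$.

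*Proof*

Put $\Lambda=20\sqrt{\log\kappa}/R$. Let $\Omega_i$ be the region under the graph of the Gaussian density with mean $\Lambda v_i$ and covariance $I$. Draw independent uniform points from $\bigcup_i\Omega_i$, and label node $i$ by the first point that falls in $\Omega_i$. Nodes with equal labels form a cell.

For nodes at distance $t$, the volume of $\Omega_i\cap\Omega_j$ is $p=\mathbb P(|g|>\Lambda t/2)$, where $g$ is standard normal. They share a cell with probability $p/(2-p)\le e^{-\Lambda^2t^2/8}$. They are separated with probability at most $2(1-p)\le\Lambda t$.

Let $b$ be the sum of $\mu_i\mu_j$ over ordered pairs that share a cell and have distance greater than $R/4$. Then $\mathbb Eb\le\omega^2/\kappa^3$. Condition on the event $b\le\omega^2/\kappa^2$, which has probability at least $\frac12$.

By averaging, each cell $P$ of mass greater than $\omega/\kappa$ contains a node $z$ with $\mu(P\setminus B(z,R/4))\le b/\mu(P)\le\omega/\kappa$. Split $P$ along $B(z,\varrho)$, with $\varrho$ uniform in $[R/4,R/2]$. The inner part has diameter at most $R$, and the outer part has mass at most $\omega/\kappa$. The Lipschitz constant is at most $2\Lambda+4/R$. □

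## 3. Partitions with sizes majorized by m

A set of diameter $\sqrt\varepsilon$ satisfies $\sigma_1(S)\ge(1-\varepsilon)\mu(S)$. In view of lemma 2.2, one could obtain approximate majorization by applying lemma 2.3 with $R=\sqrt\varepsilon$. This multiplies the two losses $\sqrt{\log k}$ and $\varepsilon^{-1/2}$.

To make the losses add, we cut out only a small sample of the mass at each scale. The sample is spread so evenly that any large region far from a few given pieces contains a definite amount of mass outside them. This mass compensates for the distance terms in (6).

LEMMA 3.1

Let $P\subseteq N$, $R>0$, $\kappa\ge2$ and $\theta=\omega/\kappa$, and let $q$ be a positive integer. There is a random partition of $P$ with Lipschitz constant

$$\big(2+90\sqrt{\log\kappa}/q\big)/R$$

such that every outcome has the following property. Let $T_1,\dots,T_r$, $r\ge1$, be sets each of which lies in a single piece, and let $z_l\in T_l$. Put $O=P\setminus\bigcup_lT_l$ and $Z=P\setminus\bigcup_lB(z_l,10R)$. Then

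$$\mu(Z)\le2q\big(\mu(O)+r\theta\big).\tag{8}$$

*Proof*

All balls are taken within $P$. Choose centres $y_1,y_2,\dots$ successively for as long as possible. The centre $y_s$ maximizes $\mu(B(y,R))$ among the nodes $y\in P$ at distance greater than $4R$ from all earlier centres. Put $b_s=\mu(B(y_s,R))$.

Apply lemma 2.3 to $P$, and call its pieces *grains*. In each grain of diameter at most $R$ pick a node $i$, and assign the grain to the first centre $y_s$ within distance $4R$ of $i$. The node $i$ was eligible when $y_s$ was chosen, so the grain has mass at most $\mu(B(i,R))\le b_s$. The union $Q_s$ of the grains assigned to $y_s$ lies in $B(y_s,5R)$. The remaining grains have mass at most $b_0:=\theta$, and we denote their union by $Q_0$.

For each $s\ge0$, deal the grains of $Q_s$ into $q$ piles, always adding to a lightest pile. Any two piles differ in mass by at most $b_s$. Choose one pile uniformly at random, mark its grains, and let $H_s$ be their union. Then

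$$\mu(Q_s)\le q\big(\mu(H_s)+b_s\big).\tag{9}$$

We superimpose two partitions of $P$.

- The first consists of the marked grains and the rest of $P$. Each grain is marked with probability $1/q$, so its Lipschitz constant is at most $2/q$ times that of lemma 2.3.
- The second consists of the disjoint balls $B(y_s,\varrho)$ and the rest of $P$, where $\varrho$ is uniform in $[R,2R]$. Each node is within $2R$ of at most one centre, so this partition is $(2/R)$-Lipschitz.

To verify (8), suppose that $s\ge1$ and $Q_s$ meets $Z$. Then $y_s$ has distance greater than $5R$ from every $z_l$. Hence no $z_l$ lies in $H_s$ or in $B(y_s,\varrho)$. Both sets are unions of pieces, so both are contained in $O$. In addition, a set $T_l$ that meets $H_0$ lies in a grain of mass at most $\theta$, which gives $\mu(H_0)\le\mu(H_0\cap O)+r\theta$.

Sum (9) over $s=0$ and those $s\ge1$ for which $Q_s$ meets $Z$. The sets $H_s$ are pairwise disjoint, and so are the balls. We obtain $\mu(Z)\le q(2\mu(O)+(r+1)\theta)$. □

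THEOREM 3.1

Suppose a configuration fits $m$, and let $0<\varepsilon\le1$. There is a $C(\sqrt{\log k}+\varepsilon^{-1/2})$-Lipschitz partition such that, in every outcome and for every $r$, any $r$ pieces have total mass at most $(1+\varepsilon)\sigma_r(m)$.

*Proof*

Put $\delta=\varepsilon/3$, $\kappa=k/\delta$, $\theta=\omega/\kappa$ and $R_h=4^{-h}$. Let $h^*$ be the least integer $h\ge12$ with $100R_h^2\le\delta$.

First apply lemma 2.3 with $R=R_{12}$, and call its pieces *clusters*. Leave the clusters of mass at most $\theta$ unchanged. Every other cluster $P$ has diameter at most $R_{12}$. On each such $P$, superimpose the partitions of lemma 3.1 with

$$R=R_h,\qquad q=8^h,\qquad 12<h\le h^*.$$

The resulting Lipschitz constant is at most

$$45\cdot4^{12}\sqrt{\log\kappa}+\sum_{h=13}^{h^*}\big(2\cdot4^h+90\cdot2^{-h}\sqrt{\log\kappa}\big)\le C\big(\sqrt{\log k}+\varepsilon^{-1/2}\big).$$

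Consider $r\ge1$ final pieces in one such cluster $P$. Let $T$ be their union and $O=P\setminus T$. Pick a node $z_l$ in each of them, and let $D_i=\min_l\|v_i-v_{z_l}\|$ for $i\in P$. Note that $D_i\le R_{12}$. If $D_i>10R_{h^*}$, then $10R_h<D_i\le40R_h$ for some $h$ with $12<h\le h^*$. Applying (8) at every scale gives

$$\begin{aligned}\sum_{i\in P}\mu_iD_i^2&\le\delta\mu(P)+\sum_{h\ge13}1600\cdot16^{-h}\cdot2\cdot8^h\big(\mu(O)+r\theta\big)\\&\le\delta\mu(P)+\mu(O)+r\theta,\end{aligned}$$

because $3200\cdot2^{-12}<1$. Taking the span of the $v_{z_l}$ in (6), we find

$$\sigma_r(P)\ge\mu(P)-\sum_{i\in P}\mu_iD_i^2\ge\mu(T)-\delta\mu(P)-r\theta .$$

Since $D_i\le R_{12}$, we also have $\sigma_r(P)\ge\mu(P)/2$. Therefore

$$\mu(T)\le(1+2\delta)\sigma_r(P)+r\theta.\tag{10}$$

Now take any $r\le k$ final pieces and group them by cluster. Apply (10) in each subdivided cluster that is involved. Each unchanged cluster contributes at most $\theta$. By lemma 2.2, the total mass is at most $(1+2\delta)\sigma_r(m)+r\theta$. Finally, $r\theta=\delta r\omega/k\le\delta\sigma_r(m)$. For $r>k$ there is nothing to prove. □

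THEOREM 3.2

Let $A\ge0$ and $m$ be given.

(a) For $0<\varepsilon\le1$ there is a partition whose size vector $x$ satisfies $\sigma_r(x)\le(1+\varepsilon)\sigma_r(m)$ for all $r$, and whose cut is at most $C\sqrt{\eta(\log k+1/\varepsilon)}$.

(b) $\eta\le\operatorname{opt}_\prec\le C(\eta^{1/3}+\sqrt{\eta\log k})$.

*Proof*

Part (a) follows from theorem 3.1 and (7). The first inequality in (b) is in lemma 2.1.

For the second, start from the partition in (a). We detach $e_j$ uniformly chosen nodes from piece $j$ and make them singletons. Call piece $j$ *large* if $\varepsilon x_j>1$, and in that case let $e_j=\lceil\varepsilon x_j\rceil$. List the other pieces, called *small*, in order of nonincreasing size. Let $p_j$ be the total size of the first $j$ of them, and set

$$e_j=\lfloor\xi+\varepsilon p_j\rfloor-\lfloor\xi+\varepsilon p_{j-1}\rfloor\in\{0,1\},$$

where $\xi$ is uniform in $[0,1)$. For small pieces $\mathbb Ee_j=\varepsilon x_j$. Every node is thus detached with probability at most $2\varepsilon$, and the expected cut grows by at most $4\varepsilon$.

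We check (3) for the new size vector $x'$. Both sides are piecewise linear with integer breakpoints and agree at $t=0$, so it suffices to take an integer $t\ge1$. Let $J$ consist of the large pieces with $x_j-e_j>t$ and the small pieces with $x_j>t$, and put $r=|J|$. The small pieces in $J$ form an initial segment of our list. Hence $\sum_Je_j>\varepsilon\sum_Jx_j-1$, and

$$\begin{aligned}\sum_j(x'_j-t)_+&=\sum_J(x_j-e_j-t)<(1-\varepsilon)\sum_Jx_j-rt+1\\&\le\sigma_r(m)-rt+1\le\sum_j(m_j-t)_++1.\end{aligned}$$

The first and last expressions are integers, so (3) holds and $x'\prec m$.

If $\eta>0$, take $\varepsilon=\eta^{1/3}$. If $\eta=0$, let $\varepsilon\to0$. □

EXAMPLE 1 (continued)

Consider a partition with blocks of size at most $(1+\varepsilon)n/k$. The proportion $\alpha_S$ of the ring that lies in a block $S$ is at most $(1+\varepsilon)/(1+2\varepsilon)\le1-\varepsilon/2$.

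Choose one node from each layer, uniformly and independently. These nodes form a cycle, on which the expected number of cut edges is $L\operatorname{cut}(\pi)$. By the arithmetic–geometric mean inequality, the cycle lies in a single block with probability at most

$$\sum_S\alpha_S^L\le(1-\varepsilon/2)^{L-1}\le e^{-1/3}<\tfrac34.$$

Consequently

$$\operatorname{cut}(\pi)\ge\frac1{4L}.\tag{11}$$

For $\varepsilon=1/L$, the bound (5) is of order $L^{-3}$, while (11) is of order $L^{-1}$.

## 4. Partitions into k blocks

We now merge pieces into $k$ blocks, and show that the cube root can then be avoided. For a set $P$, define its *defect* by $\Delta_P=\mu(P)-\sigma_1(P)$. Defects are quadratic in the distances within $P$, whereas a random hyperplane [8] separates pairs at a linear rate. On sets of small diameter, one hyperplane therefore splits off, on average, much more mass than the defect.

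LEMMA 4.1

Let $\kappa\ge2$. Every configuration has a $C\sqrt{\log\kappa}$-Lipschitz partition of the following form. The nodes are first divided into clusters. A cluster is *narrow* if its diameter is at most $D=1/600$, and all other clusters have mass at most $\omega/\kappa$. Each narrow cluster $P$ is then split into two pieces, the lighter of which has mass $b_P\ge0$. In every outcome, for every $s>0$ and every interval $I\subseteq[s,2s]$,

$$\sum_{P\text{ narrow},\ \mu(P)\in I}(2\Delta_P-b_P)<\frac s2.\tag{12}$$

*Proof*

Obtain the clusters from lemma 2.3 with $R=D$. For a narrow cluster, (6) gives

$$\delta_P:=\Delta_P/\mu(P)\le D^2.\tag{13}$$

A uniformly random hyperplane through the origin separates nodes at distance $t$ with probability between $t/\pi$ and $t/2$. If it splits $P$ into $P^+$ and $P^-$, then

$$\begin{aligned}\mu(P)\,\mathbb Eb_P&\ge\mathbb E\,\mu(P^+)\mu(P^-)\ge\frac1{\pi D}\sum_{\{i,j\}\subseteq P}\mu_i\mu_j\|v_i-v_j\|^2\\&=\frac1{\pi D}\Big(\mu(P)^2-\Big\|\sum_{i\in P}\mu_iv_i\Big\|^2\Big)\ge\frac{\mu(P)\Delta_P}{\pi D}.\end{aligned}$$

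The last step uses $\|\sum_P\mu_iv_i\|^2\le\mu(P)\sigma_1(P)$, which follows from Cauchy–Schwarz.

Order the narrow clusters by mass. Divide this list into consecutive *full* groups with $\frac1{40}\le\sum\delta_P\le\frac1{20}$, and possibly a last group with $\sum\delta_P<\frac1{40}$. The clusters of that last group are not split.

In a full group, split the clusters by independent hyperplanes and let $\Xi=\sum b_P/\mu(P)$. The summands lie in $[0,\frac12]$, and $\mathbb E\Xi\ge1/(40\pi D)>4$. Thus $\operatorname{Var}\Xi\le\frac12\mathbb E\Xi$, and Chebyshev's inequality gives $\Xi\ge2$ with probability at least $\frac12$. Condition on this event in each group separately. This stage adds at most 1 to the Lipschitz constant.

The clusters occurring in (12) are consecutive in the list. Those in any one group satisfy $\sum2\Delta_P\le4s/20=s/5$. A full group that occurs completely has $\sum b_P\ge2s$, so its contribution is negative. At most two other groups occur, and together they contribute at most $2s/5$. □

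THEOREM 4.1

Suppose a configuration fits $m$. Let $k^*\le k$ be the least integer with $\sigma_{k^*}(m)\ge\frac34\omega$.

(a) There is a $C\sqrt{\log 2k^*}$-Lipschitz partition into possibly empty blocks $S_1,\dots,S_k$ such that always $\mu(S_j)\le2m_j$ for all $j$.

(b) If $m_1=\dots=m_k$, there is a $C\sqrt{\log k}$-Lipschitz partition into $k$ blocks such that always $\omega/(2k)<\mu(S_j)\le2\omega/(k+1)$ for all $j$.

*Proof*

In both parts we merge the pieces of lemma 4.1. Merging does not increase the Lipschitz constant.

(a) Take $\kappa=2k^*$. Go through the pieces in order of nonincreasing mass, and put each into any block $j$ whose load then remains at most $2m_j$. Suppose a piece of mass $s$ cannot be placed. At that moment every block $j$ has load greater than $2m_j-s$.

If $s\le\omega/\kappa$, the first $k^*$ blocks hold more than $\frac32\omega-\frac12\omega=\omega$, which is impossible. So $s>\omega/\kappa$, and all pieces of mass at least $s$ come from narrow clusters.

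Let $\mathcal J$ be the family of narrow clusters of mass at least $s$, and let $r=|\mathcal J|$. Let $H$ be the total mass of the pieces of mass at least $s$. Counting the unplaced piece and the first $\min(r,k)$ blocks, and using lemma 2.2, we get

$$H\ge s+2\sigma_r(m)-rs\ge s+\sum_{P\in\mathcal J}t_P,\qquad t_P:=2\mu(P)-2\Delta_P-s.\tag{14}$$

A cluster with $\mu(P)\ge2s$ contributes at most $\mu(P)$ to $H$, and $\mu(P)\le t_P$ by (13). If $s\le\mu(P)<2s$, its lighter piece has mass less than $s$. Such a cluster contributes at most

$$\mu(P)-b_P\le t_P+2\Delta_P-b_P.$$

By (12), $H<\sum_{\mathcal J}t_P+s/2$. This contradicts (14).

(b) Scale the masses so that $m_j=1$ and $\omega=k$, and take $\kappa=k$. Clusters that are not narrow have mass at most 1. Narrow clusters satisfy $\mu(P)-\Delta_P=\sigma_1(P)\le1$, so their mass is at most $\frac43$ by (13).

Following Graham's rule [9], go through the pieces in order of nonincreasing mass and put each into a currently lightest block. Let $\ell$ be the smallest final load. Consider a block with two or more pieces. Before it received its last piece, which is its lightest, its load was at most $\ell$. Hence each of its pieces has mass at most $\ell$, and its final load $y$ is at most $2\ell$. From $k\ge y+(k-1)y/2$ we get $y\le2k/(k+1)$. A block with a single piece has load at most $\frac43\le2k/(k+1)$.

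Now suppose that $\ell\le\frac12$. If $\mu(P)>1$, the heavier piece of $P$ has mass greater than $\frac12$. It is therefore alone in its block, and this block is not a lightest one. Every block not of this kind has load at most 1. Thus

$$0=\sum_{j=1}^k(\mu(S_j)-1)\le\ell-1+\sum_{\mu(P)>1}(\mu(P)-b_P-1)\le-\frac12+\sum_{\mu(P)>1}(\Delta_P-b_P).$$

By (12) with $s=1$ and $I=(1,2]$, the right-hand side is negative. This contradiction shows that $\ell>\frac12$. □

Together with (7), this proves (B) in the following form.

THEOREM 4.2

For all $A\ge0$ and $m$ there is a partition into possibly empty blocks with $|S_j|\le2m_j$ for $j=1,\dots,k$ and

$$\operatorname{cut}(S_1,\dots,S_k)\le C\sqrt{\eta\log2k^*}.$$

If the $m_j$ are equal, there is a partition with $n/(2k)<|S_j|\le2n/(k+1)$ for all $j$ and cut at most $C\sqrt{\eta\log k}$. □

*Remark*

Only $k^*$, the number of largest blocks needed to hold three quarters of the nodes, enters the first estimate. Further small blocks cost nothing. Since $\eta\le\hat\eta$, the upper bounds in theorems 3.2 and 4.2 also hold with $\hat\eta$.

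## 5. Normalized cuts and special classes of graphs

The masses in theorem 4.1 are arbitrary. This lets us treat the sum of the first $k$ eigenvalues without any diagonal perturbation.

Assume that all weighted degrees $\deg_i$ are positive, and let $0=\nu_1\le\nu_2\le\dots$ be the eigenvalues of the normalized Laplacian. Write $\operatorname{vol}S=\sum_{i\in S}\deg_i$, let $\partial S$ be the weight of the edges leaving $S$, and put $\phi(S)=\partial S/\operatorname{vol}S$. By Ky Fan's theorem, every partition into $k$ nonempty blocks satisfies $\sum_j\phi(S_j)\ge\nu_1+\dots+\nu_k$. This is the relaxation underlying spectral clustering [4,23].

THEOREM 5.1

For $2\le k\le n$ there is a partition into exactly $k$ nonempty blocks with

$$\frac1k\sum_{j=1}^k\phi(S_j)\le C\sqrt{\frac{\nu_1+\dots+\nu_k}k\,\log k}.$$

*Proof*

Let $\nu=\nu_1+\dots+\nu_k$. The first $k$ eigenvectors give points $F_i\in\mathbb R^k$ with a constant nonzero first coordinate such that

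$$\sum_i\deg_iF_iF_i^{\rm T}=I,\qquad\sum_{i<j}a_{ij}\|F_i-F_j\|^2=\nu.$$

As in [15], put $f_i=\|F_i\|$, $v_i=F_i/f_i$ and $\mu_i=\deg_if_i^2$. This configuration fits $(1,\dots,1)$. We have $\|F_i-F_j\|^2=(f_i-f_j)^2+f_if_j\|v_i-v_j\|^2$, so Cauchy–Schwarz gives

$$\sum_{i<j}a_{ij}|f_i^2-f_j^2|\le\sqrt{2k\nu},\qquad\sum_{i<j}a_{ij}f_if_j\|v_i-v_j\|\le\sqrt{k\nu/2}.$$

Take the blocks $P_1,\dots,P_k$ of theorem 4.1(b). Let $h_l(i)=f_i^2$ on $P_l$ and $h_l(i)=0$ elsewhere. The sum $\sum_l|h_l(i)-h_l(j)|$ equals $|f_i^2-f_j^2|$ if $i$ and $j$ share a block, and exceeds this by at most $2f_if_j$ otherwise. Hence some outcome satisfies

$$\sum_lg_l\le C\sqrt{k\nu\log k},\qquad g_l:=\sum_{i<j}a_{ij}|h_l(i)-h_l(j)|.$$

Now $\int_0^\infty\partial\{h_l>t\}\,dt=g_l$ and $\int_0^\infty\operatorname{vol}\{h_l>t\}\,dt=\mu(P_l)>\frac12$. So some nonempty level set $S_l\subseteq P_l$ has $\phi(S_l)\le2g_l$.

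Add all remaining nodes to a set $S_l$ of largest volume. Its new boundary is at most the sum of the other boundaries, so its new conductance is at most the sum of the other conductances. □

*Remark*

Li's theorem [16] bounds the largest conductance of $k$ disjoint sets in terms of $\nu_k$. Theorem 5.1 bounds the mean conductance in terms of the mean eigenvalue, which can be as small as $\nu_k/k$.

We close the section with two special cases.

COROLLARY 5.1

If the graph is vertex-transitive, theorems 3.2 and 4.2 hold with $\eta=\frac1n\sum_jm_j\nu_j$.

*Proof*

The sum in (1) is convex in $d$ and invariant under automorphisms. Averaging shows that $d=0$ is optimal. □

COROLLARY 5.2

If the graph has no $K_h$ minor, the logarithms in theorems 3.2, 4.2 and 5.1 may be replaced by a constant that depends only on $h$.

*Proof*

These theorems use the Lipschitz condition only for adjacent pairs. Give edge $ij$ the length $\|v_i-v_j\|$. By the theorem of Klein, Plotkin and Rao [11], a $K_h$-minor-free graph with edge lengths has a random partition into sets of diameter at most $R$ in its path metric, which cuts each edge with probability at most $C_h/R$ times its length. The path metric dominates our distance. We may therefore use this partition wherever lemma 2.3 was used, and that lemma is the only source of the logarithms. □

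## 6. Sharpness of the estimates

All examples in this section have a small value of $\hat\eta$, and hence of $\eta$. We first give a way to bound $\hat\eta$.

LEMMA 6.1

Let $p\ge k-1$, and let $w_1,\dots,w_n\in\mathbb R^p$ be unit vectors with $\sum_iw_i=0$ and $\sum_iw_iw_i^{\rm T}=\frac npI$. Then, for every $m$ with $k$ entries,

$$\hat\eta\le\frac1{2W}\sum_{i<j}a_{ij}\|w_i-w_j\|^2.$$

*Proof*

Let $V$ have rows $w_i^{\rm T}$, and put $\rho=m/n$. Choose a $p\times k$ matrix $B$ with $B^{\rm T}B=\operatorname{diag}(\rho)-\rho\rho^{\rm T}$, and note that $Bu=0$. For every orthogonal $p\times p$ matrix $Q$,

$$X=u\rho^{\rm T}+\sqrt p\,VQB\in\mathcal O\cap\mathcal E.$$

The average of $XX^{\rm T}$ over $Q$ is $\|\rho\|^2uu^{\rm T}+(1-\|\rho\|^2)VV^{\rm T}$. This matrix has unit diagonal, and lemma 2.1 applies. □

Part (a) of the next theorem adapts the familiar Gaussian example, compare [17,21].

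THEOREM 6.1

Let $k\ge2$ and $0<\tau\le1$. In each of the following cases there is a weighted graph which has $\hat\eta\le\tau$ for $k$ equal sizes and has the stated property.

(a) Every partition with blocks of size at most $2n/(k+1)$ has cut at least $c\min\{1,\sqrt{\tau\log k}\}$.

(b) Every partition with blocks of size at most $n/k$ has cut at least $c\,\tau^{1/3}$.

(c) For a given rational $\varepsilon$ with $\tau^{1/3}\le\varepsilon\le\frac13$, every partition with blocks of size at most $(1+\varepsilon)n/k$ has cut at least $c\sqrt{\tau/\varepsilon}$.

*Proof*

Parts (b) and (c) follow from (5) and (11) in example 1. For (b), take $L=\lceil5\tau^{-1/3}\rceil$ and $\varepsilon=1/L$. For (c), take $L=\lceil9\sqrt{\varepsilon/\tau}\rceil$.

For (a), put $p=\max(k,3)$ and $\beta=\tau/15$. Let $g$ and $z$ be independent standard Gaussian vectors in $\mathbb R^p$, and let $g'=(1-\beta)g+\sqrt{2\beta-\beta^2}\,z$. Divide each axis into $L$ intervals of equal Gaussian measure, where $L$ is a large even multiple of $k$. The $n=L^p$ boxes are the nodes, and $a_{ij}=\mathbb P(g\in i,\ g'\in j)$ for $i\ne j$. Then $2W\le1$, and $2W\to1$ as $L\to\infty$.

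Let $w_i$ be the Gaussian centroid of box $i$, normalized to length 1. Symmetry under signed permutations of the coordinates gives the hypotheses of lemma 6.1. By bounded convergence, the bound in that lemma tends to

$$\frac12\mathbb E\Big\|\frac g{\|g\|}-\frac{g'}{\|g'\|}\Big\|^2\le2\,\mathbb E\frac{\|g-g'\|^2}{\|g\|^2}\le2\Big(\beta^2+\frac{2\beta p}{p-2}\Big)\le14\beta.$$

So $\hat\eta\le\tau$ for large $L$.

Borell's theorem [3] states that half-spaces minimize $\mathbb P(g\in S,\ g'\notin S)$ among sets of a given Gaussian measure $\alpha$. Consider $\{g_1>t\}$ with $\alpha\le\frac23$, so that $t>-\frac12$. If $t<g_1<t+\sqrt\beta$ and $z_1<-2$, then $g'_1<t$. The hazard rate of the normal distribution is increasing and is at least $c\sqrt{\log(1/\alpha)}$ at $t$. Hence every set $S$ of measure $\alpha\le\frac23$ satisfies

$$\mathbb P(g\in S,\ g'\notin S)\ge c\,\alpha\min\big\{1,\sqrt{\beta\log(1/\alpha)}\big\}.$$

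For $\alpha\le2/(k+1)$ we have $\log(1/\alpha)\ge\frac12\log k$. Summing over the blocks proves (a). □

For equal $m_j$, a size vector is majorized by $m$ exactly when all its entries are at most $n/k$. Theorems 3.2 and 6.1 thus give the following.

COROLLARY 6.1

For $k\ge2$ and $0<\tau\le1$, the supremum of $\operatorname{opt}_\prec$ over all instances with $k$ sizes and $\eta\le\tau$ lies within absolute constant factors of

$$\min\big\{1,\ \tau^{1/3}+\sqrt{\tau\log k}\big\}.$$

The same is true with $\hat\eta$ in place of $\eta$. □

It remains to examine the size limits.

THEOREM 6.2

For every $k\ge2$, each of the following occurs in an instance with $\hat\eta=0$.

(a) The sizes are equal, and every partition into $k$ blocks with cut zero has a block of size at least $2n/(k+1)$.

(b) The sizes are equal, and every partition into $k$ blocks with cut zero has a block of size at most $n/(2k-1)$.

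(c) Every partition into $k$ nonempty blocks with cut zero has $|S_1|=2m_1/k$.

*Proof*

Take $p\ge k$ disjoint cliques of the same size, with $n$ suitably divisible. Map the cliques to the vertices of a regular simplex in $\mathbb R^{p-1}$. Lemma 6.1 gives $\hat\eta=0$ for every $m$. A partition with cut zero keeps each clique together. Choose $p=k+1$ for (a), $p=2k-1$ for (b), and $p=k$ with $m_1=n/2$ for (c). □

By (a), the factor 2 in theorem 4.2 cannot be replaced by a smaller absolute constant. By (c), no lower bounds $|S_j|\ge c\,m_j$ can be added for general $m$.

## 7. Summary and conclusions

For nonnegative weights, we have determined what a small value of the optimized Donath–Hoffman or Rendl–Wolkowicz bound implies about a graph:

- the sizes $m$ can be met exactly in the sense of majorization, with cut $O(\eta^{1/3}+\sqrt{\eta\log k})$ (theorem 3.2);
- arbitrary capacities $2m_j$ can be respected with cut $O(\sqrt{\eta\log k})$, and for equal sizes all $k$ blocks can be kept within a factor 2 of $n/k$ (theorem 4.2);
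- the orders of these cuts and the factor 2 are optimal in the worst case (section 6).

Two devices carried the proofs. Sampling at all scales (lemma 3.1) separates the cost of having many blocks from the cost of having accurate sizes. One extra hyperplane per cluster (lemma 4.1) removes the remaining error when the pieces are merged.

Our absolute constants are large, and the results do not explain the small numerical gaps reported in [22]. It would be useful to have rounding procedures with the same guarantees and moderate constants. It also remains open to find the worst-case behaviour for each individual vector $m$, rather than for each $k$.
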